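# A short proof of optimality for the robust auction with two priors

Claude

*Autonomous unpublished manuscript*

**Abstract** Koçyiğit, Bayrak and Pınar gave a greedy algorithm for an ambiguity averse seller who faces two buyers with discrete valuations and has two priors. Their main theorem concerns the case where neither of their two tests for an ordinary reserve price applies. It states that the algorithm is then optimal, provided that both priors have a monotone hazard function and non-decreasing probability-weighted virtual valuations. We give a short, self-contained proof. The ratio at which the algorithm stops is a Lagrange multiplier, and optimality follows by summing one inequality over the bid profiles. The assumption on weighted virtual valuations is needed for only one prior, and only between the two reserve prices.

**Keywords** Optimal auction design · Multiple priors · Ambiguity · Greedy algorithm · Lagrange multiplier

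## 1 Introduction

Suppose that a seller knows the common distribution of her buyers' independent valuations and that its hazard function is monotone. Her best policy is to sell to the highest bidder, subject to a reserve price. If she hesitates between two distributions, each suggests its own reserve price. She must then decide what to do when the highest bid falls between the two, where a sale lowers expected revenue under one prior and raises it under the other.

Koçyiğit et al. (2018) answer this question for a seller who maximizes worst case expected revenue. Their Algorithm 1 admits the disputed profiles in order of gain per unit of loss until the two revenues meet. Their Theorem 6, from which they derive the form of the optimal mechanism, states that the result is optimal under monotonicity assumptions on the two priors. In this paper we give a simpler proof of that theorem.

Section 2 discusses earlier work. Section 3 contains the model, the algorithm, the proof and an example. Section 4 concludes. We make two contributions:

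1. We prove the theorem for two buyers and two priors from a single pointwise inequality. The proof does not use the solution of the single-prior problem, structural results about optimal solutions, or any duality or minimax theorem.
2. We weaken one hypothesis. Both hazard functions are still assumed monotone, but the weighted virtual valuations need be monotone only for the prior with the lower reserve price, and only between the two reserve prices. Ties in the algorithm may be broken arbitrarily.

## 2 Literature review

Myerson (1981) expressed expected revenue through virtual valuations and maximized it profile by profile. Vohra (2011) treats discrete types by linear programming, and Giannakopoulos and Hahn (2024) give a more recent account based on duality. Proposition 1 below is the standard reduction from this literature. The maxmin criterion is that of Gilboa and Schmeidler (1989). For its use in other auction models, see Bose et al. (2006) and Koçyiğit et al. (2020).

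Our method is also classical. Ordering items by a ratio is Dantzig's (1957) rule for the continuous knapsack problem. Using the critical ratio to certify such a rule is the argument of Neyman and Pearson (1933), and an instance of Everett's (1963) multiplier principle. What we add is the observation that this one multiplier settles both who should win and when to sell in the present problem.

The closest work is Koçyiğit et al. (2018), which follows the thesis of Koçyiğit (2015). We refer throughout to the publisher's proofs of the article, and we know of no different proof of its Theorem 6. The argument there divides the profiles into three regions and appeals to Theorem 3 of the article for the outer two. It then distinguishes three cases according to the final revenues, using Theorem 4 for one of them. Both auxiliary theorems rest on Vohra's solution of the single-prior problem. We need neither these theorems nor the case distinction.

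In the case of equal revenues, the original argument also infers from the signs of the virtual valuations alone that the two revenues cannot both be improved. Section 3.4 shows that this step requires the order of the ratios. Our inequality supplies it.

## 3 Auction design with two priors

### 3.1 Formulation

One object is offered to two risk neutral buyers. Their types are drawn independently from $T=\{1,\dots,m\}$ according to a common prior $h\in\mathcal P=\{f,g\}$, where all $f_i,g_i>0$. We write $H,F,G$ for the corresponding distribution functions.

As in Koçyiğit et al. (2018), mechanisms are direct and symmetric. A buyer who reports $i$ against a report $j$ wins with probability $a(i,j)$ and pays $p(i,j)$. An *allocation rule* is a function $a$ with

$$a(i,j)\ge 0,\qquad a(i,j)+a(j,i)\le 1\qquad\forall i,j\in T. \tag{1}$$

Let $A_h(i)=\sum_j a(i,j)h_j$ and $P_h(i)=\sum_j p(i,j)h_j$. The seller maximizes her worst case revenue per buyer, $\min_{h\in\mathcal P}\sum_i h_iP_h(i)$. Her constraints are (1), together with incentive compatibility and individual rationality under each prior:

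$$iA_h(i)-P_h(i)\ \ge\ \max\{0,\ iA_h(k)-P_h(k)\}\qquad\forall i,k\in T,\ \forall h\in\mathcal P. \tag{2}$$

### 3.2 Eliminating the payments

Define the virtual valuations, their weights and the resulting revenues by

$$\nu_h(i)=i-\frac{1-H(i)}{h_i},\qquad w_h(i,j)=\nu_h(i)h_ih_j,\qquad R_h(a)=\sum_{i,j\in T}w_h(i,j)\,a(i,j).$$

Theorem 6 of Koçyiğit et al. (2018) concerns the problem

$$\max_a\ \min\{R_f(a),R_g(a)\}\qquad\text{s.t. (1) holds and } A_f,\ A_g \text{ are non-decreasing.} \tag{3}$$

For completeness, we recall why (3) is the seller's problem. The proof in Sect. 3.3 does not depend on this.

**Proposition 1** *An allocation rule $a$ admits payments satisfying* (2) *if and only if $A_f$ and $A_g$ are non-decreasing. Such payments yield at most $R_h(a)$ under $h$. The following payments satisfy* (2) *in that case and attain both bounds:*

$$p(i,j)=i\,a(i,j)-\sum_{k<i}a(k,j). \tag{4}$$

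*Proof* Fix $h$ and let $U(i)=iA_h(i)-P_h(i)$. Then (2) says that $U\ge0$ and $U(i)-U(k)\ge(i-k)A_h(k)$. Adjacent types give $A_h(i)\le U(i+1)-U(i)\le A_h(i+1)$. Hence $A_h$ is non-decreasing and $U(i)\ge\sum_{k<i}A_h(k)$, so

$$\sum_i h_iP_h(i)\le\sum_i h_i\Big(iA_h(i)-\sum_{k<i}A_h(k)\Big)=\sum_i h_i\nu_h(i)A_h(i)=R_h(a).$$

Conversely, (4) gives $U(i)=\sum_{k<i}A_h(k)$. This attains the bound, and it satisfies (2) when $A_h$ is non-decreasing. □

### 3.3 The algorithm and its optimality

We assume that both hazard functions are monotone, that is, $(1-H(i))/h_i$ is non-increasing in $i$. Then $\nu_h$ is strictly increasing and $\nu_h(m)=m$. The reserve price $x_h$ is the least type with $\nu_h(x_h)\ge0$. As in the original theorem, the two reserve prices differ, and we label the priors so that $x_g<x_f$.

Let $u(i,j)$ equal $1$, $\tfrac12$ or $0$ according as $i>j$, $i=j$ or $i<j$. The second price auction with reserve $x$ has the allocation rule $v^x$, equal to $u(i,j)$ for $i\ge x$ and to $0$ otherwise. The theorem treats the case

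$$R_f(v^{x_f})>R_g(v^{x_f})\qquad\text{and}\qquad R_f(v^{x_g})<R_g(v^{x_g}), \tag{5}$$

which is exactly the failure of conditions (16) and (17) of Koçyiğit et al. (2018).

The rules $v^{x_f}$ and $v^{x_g}$ differ on the set $B=\{(i,j): x_g\le i<x_f,\ j\le i\}$. On $B$ we have $w_f<0\le w_g$, and we put

$$r(i,j)=\frac{w_g(i,j)}{-w_f(i,j)}\ \ge 0 .$$

This is the negative of the ratio $\Gamma(i,j)$ in the original. We call a pair *full* if $a(i,j)=u(i,j)$.

**Algorithm 1** (Koçyiğit et al. 2018)

1. Set $a\leftarrow v^{x_f}$. List $B$ in non-increasing order of $r$, breaking ties arbitrarily.
2. While $R_f(a)>R_g(a)$ and pairs remain, take the next pair $(i,j)$ and raise $a(i,j)$ until the pair is full or the revenues are equal:
$$a(i,j)\leftarrow\min\Big\{u(i,j),\ \frac{R_f(a)-R_g(a)}{w_g(i,j)-w_f(i,j)}\Big\}.$$
3. Return $a^*=a$.

This is the procedure as its authors describe it in words. Their listing has three misprints, corrected here: it includes $i=x_f$ among the pairs, the final fractional step has the wrong sign, and for $i=j$ that step has an extra factor $0.5$ in its denominator.

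**Theorem 1** *Suppose that both hazard functions are monotone, that $x_g<x_f$, that* (5) *holds, and that $\nu_g(i)g_i$ is non-decreasing on $x_g\le i<x_f$. Then Algorithm 1 returns an optimal solution of* (3).

The original theorem assumes that both $\nu_f(i)f_i$ and $\nu_g(i)g_i$ are non-decreasing on all of $T$, so it is contained in Theorem 1.

*Proof* The gap $R_f-R_g$ starts positive and never becomes negative. Filling all of $B$ would give $v^{x_g}$, whose gap is negative by (5). So the algorithm stops at some pair with $R_f(a^*)=R_g(a^*)=:z^*$. Earlier pairs are full, and later pairs are zero. Let $\lambda\ge0$ be the value of $r$ at the stopping pair, and put

$$w=w_g+\lambda w_f .$$

*Optimality.* Let $i\ge j$. Under $a^*$, the pair $(i,j)$ is full if $w(i,j)>0$ and zero if $w(i,j)<0$. Indeed, on $B$ the sign of $w$ is that of $r-\lambda$. Pairs with $i\ge x_f$ are full and have $w\ge0$, while pairs with $i<x_g$ are zero and have $w<0$.

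Since $\nu_f$ and $\nu_g$ are increasing, $w(j,i)\le w(i,j)$. Every allocation rule $a$ therefore satisfies

$$w(i,j)a(i,j)+w(j,i)a(j,i)\ \le\ w(i,j)\big(a(i,j)+a(j,i)\big)\ \le\ \max\{w(i,j),0\}. \tag{6}$$

For $a^*$, the first inequality is an equality because a lower bidder never wins, and the second is an equality by the preceding paragraph. Summing (6) over $i\ge j$, with weight $\tfrac12$ when $i=j$, shows that $a^*$ maximizes $R_g+\lambda R_f$. Hence

$$\min\{R_f(a),R_g(a)\}\ \le\ \frac{R_g(a)+\lambda R_f(a)}{1+\lambda}\ \le\ \frac{R_g(a^*)+\lambda R_f(a^*)}{1+\lambda}\ =\ z^*.$$

*Feasibility.* Condition (1) holds because $0\le a^*\le u$. On $B$, write

$$r(i,j)=\frac{g_j}{f_j}\cdot\frac{\nu_g(i)g_i}{\big(1-F(i)\big)\Big(1-\dfrac{i f_i}{1-F(i)}\Big)} .$$

The numerator $\nu_g(i)g_i$ is non-decreasing in $i$ and positive for $i>x_g$. The two factors below it are positive and strictly decreasing, the second by the monotone hazard condition. So $r(i,j)$ is strictly increasing in $i$.

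Consequently, if $a^*(i,j)>0$ and $i<m$, then $(i+1,j)$ was either full from the start or filled before $(i,j)$. In both cases $a^*(i+1,j)=1$. Thus $a^*(i,j)$ is non-decreasing in $i$, and so are its averages $A_f$ and $A_g$. □

By Proposition 1, the rule $a^*$ with the payments (4) is an optimal mechanism for the seller.

### 3.4 An example

Let $m=4$, $f=(2,2,3,13)/20$ and $g=(1,1,6,12)/20$. Both hazard functions are monotone, and

$$\big(20\,\nu_f(i)f_i\big)_i=(-16,-12,-4,52),\qquad\big(20\,\nu_g(i)g_i\big)_i=(-18,-16,6,48).$$

Thus $x_g=3$ and $x_f=4$. In units of $1/400$, the revenues $(R_f,R_g)$ are $(702,672)$ at $v^4$ and $(680,702)$ at $v^3$. All hypotheses of the original theorem therefore hold. The pairs in $B$ are as follows, with weights in the same units.

| Pair | $w_f$ | $w_g$ | $r$ |
|---|---|---|---|
| $(3,3)$ | $-12$ | $36$ | $3$ |
| $(3,1)$ | $-8$ | $6$ | $3/4$ |
| $(3,2)$ | $-8$ | $6$ | $3/4$ |

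Algorithm 1 sets $a(3,3)=\tfrac12$ and $a(3,1)=\tfrac37$, and both revenues equal $692\tfrac47$. Taking the pairs in reverse order gives $a(3,2)=a(3,1)=1$ and $a(3,3)=\tfrac1{24}$. This rule is also feasible and also equalizes the revenues, but at $685\tfrac12$. So equal revenues and the signs of $w_f,w_g$ do not by themselves imply optimality.

Breaking the tie the other way gives a second optimal rule, with $a(3,2)=\tfrac37$ and $a(3,1)=0$. Uniqueness of the optimal allocation rule therefore fails in general. It is asserted in the discussion after Theorem 7 of Koçyiğit et al. (2018), but it is not part of their Theorem 6.

## 4 Conclusion

We have reproved the main theorem of Koçyiğit et al. (2018), for two buyers and two priors with monotone hazard functions, under a weaker condition on the weighted virtual valuations. The proof also explains the mechanism. The seller acts as if the prior were $g$ with probability $1/(1+\lambda)$ and $f$ otherwise. She sells to the highest bidder when his expected virtual valuation, given both bids, is positive, and she keeps the object when it is negative. The algorithm finds a value of $\lambda$, and a treatment of the borderline profiles, for which this policy earns the same revenue under both priors.
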